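# The d-Level Nested Logit Model with a Misspecified Tree: Revenue Comparisons and Robust Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what happens to a firm that optimizes under the $d$-level nested logit model with the wrong tree. Suppose that the firm overestimates no mean utility and underestimates no pairwise correlation. We show that its optimal assortment then earns at least the predicted revenue, whatever the shape of the true tree. Under the analogous pairwise bounds, the guarantee extends to cross-nested logit models, network generalized extreme value models and their mixtures. It also covers stationary prices and optimal capacity control policies. For two trees with the same marginal utility distributions, one has the weakly larger optimal revenue for all product revenues if and only if all of its pairwise correlations are weakly smaller. When the dissimilarities of the products are wrong by at most $\epsilon\le 1/2$ in either direction, we bound the loss independently of the depth. Finally, we consider arbitrary positive lower bounds on the pairwise dissimilarities. They admit a common worst-case model for all product revenues exactly when they come from a tree. Without this structure, the robust assortment problem with $n$ products is NP-hard to approximate within $n^{1/2-\delta}$ for every $\delta>0$.

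## 1. Introduction

Li, Rusmevichientong and Topaloglu (2015) showed that the nested logit model remains tractable with any number of levels. Given a tree of depth $d$ with $n$ products, they find an optimal assortment in $O(dn\log n)$ operations, and they give an iteration that converges to stationary prices. Both algorithms take the tree as input. In practice, the tree is uncertain. The firm may not know whether customers look first at the brand or at the product type, and different customers may proceed in different orders. In this paper, we ask which errors in the tree a firm can afford to make.

A tree encodes the correlations among the product utilities. We therefore compare trees while holding the marginal distributions of the utilities fixed, or bounding their means from below. Equivalently, we fix or bound the probability that each product sells when offered alone. As in Li et al. (2015), the no-purchase utility is independent of the others. There is little reason to expect a clean comparison. Correlation can raise or lower the revenue of a given assortment, and for general random utility models it can raise or lower the optimal revenue. Moreover, two trees need not have a single nest in common.

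We show that overestimating correlation is safe. If no pair of products is more correlated in the true tree than in the firm's tree, then the firm's optimal assortment earns at least what the firm predicts. The same holds when the true model is a mixture of network generalized extreme value (GEV) models that obey the corresponding pairwise bounds. We characterize all assortments with this guarantee by one inequality per product. As a consequence, the order of trees by optimal revenue is exactly the reverse of their order by pairwise correlations.

We use this result to solve robust problems in which the nest structure itself is unknown. When the pairwise bounds come from a tree, the algorithm of Li et al. (2015) returns an exact max-min assortment against this whole class of models. With a single bound for all pairs and no other knowledge of the tree, a revenue-ordered assortment is max-min optimal. Parallel results hold for pricing and network capacity control.

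We then allow errors in both directions. Suppose that the true model is a tree, the marginals are correct, and the dissimilarities are wrong by at most $\epsilon\le1/2$. The firm loses at most a fraction $2\epsilon\log(n/(\epsilon\kappa))$ of the optimal revenue, where $\kappa$ is the smallest probability that a product sells when offered alone. Lastly, we show that the tree structure of the bounds is needed for a common worst case to exist, and that the robust problem is hard to approximate without it.

## 2. Literature Review

Davis et al. (2014) solve the assortment problem under the two-level nested logit model, and Li et al. (2015) treat any number of levels. We use the node thresholds of the latter paper, and our Lemma 4.3 is a version of their Proposition 4.1. Kök and Xu (2011) show that brand-first and type-first trees can lead to quite different decisions. Benson et al. (2016) and Yu et al. (2026) identify nests from data. We instead ask what can be guaranteed when the nests are not identified.

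The closest results concern uncertain parameters within a known model. Rusmevichientong and Topaloglu (2012) solve robust assortment problems under the multinomial logit model. For that model, Agrawal et al. (2019) show that the revenue of an optimal assortment does not fall when preference weights increase. This is the special case of our Theorem 5.1 in which both models are multinomial logit. Désir et al. (2024) obtain a min-max theorem for the Markov chain model. Mai and Jaillet (2019) study robust pricing under a known GEV generating function, with price sensitivities that are equal across all products or within separable groups. The robust models in these papers allow more general sets of parameter values than our one-sided bounds, but they do not treat an unknown nest structure.

At the other extreme, Babaioff et al. (2020) allow every joint distribution with given marginals, and show that robust pricing is NP-hard to approximate within $n^{1/2-\delta}$. Our Theorem 8.2 is a counterpart for assortments under a much weaker adversary. Its use of independent sets and geometrically increasing revenues follows Aouad et al. (2018).

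Our main tool extends the formula that recovers nested logit utilities from market shares (Berry 1994, Verboven 1996) to an inequality that survives misspecification. The resulting comparison resembles the inequality of Slepian (1962) for Gaussian maxima. Revenue, however, depends on which product attains the maximum, and the comparison fails for general assortments. To our knowledge, it has not been established before, even for two levels.

Section 3 formulates the problem, and Section 4 gives three lemmas. Section 5 proves the comparison theorem, which Section 6 applies to robust optimization. Section 7 treats errors in both directions, Section 8 treats general pairwise bounds, and Section 9 concludes.

## 3. Problem Formulation

The products are $N=\{1,\dots,n\}$, with revenues $r_\ell\in\mathbb R$, and $0$ denotes the no-purchase option. When $S\subseteq N$ is offered, option $\ell$ is chosen with probability $\theta_\ell(S)$. The expected revenue is $R(S)=\sum_{\ell\in S}r_\ell\theta_\ell(S)$, and $Z=\max_S R(S)$. We use primes for the corresponding quantities in a second model. For a vector $w$ and $B\subseteq N$, we write $w(B)=\sum_{k\in B}w_k$, where products that are not offered contribute zero.

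**Network models.** Consider a finite directed acyclic graph with a unique source, $\mathsf{root}$, whose sinks are the products. Each arc $(j,i)$ has a weight $a_{ji}>0$. Each non-sink node $j$ has a *scale* $\tau_j\in(0,1]$. The scales do not increase along arcs, $\tau_{\mathsf{root}}=1$, and we set $\tau_\ell=0$ for products. Let $Y_\ell(S)=\mathbf 1(\ell\in S)$ for products, and for the other nodes let

$$Y_j(S)=\Big(\sum_{i\in\mathsf{Children}(j)}\big(a_{ji}Y_i(S)\big)^{1/\tau_j}\Big)^{\tau_j}.$$

A customer leaves with probability $1/(1+Y_{\mathsf{root}}(S))$. Otherwise, she walks from the root to a product, moving from $j$ to its child $i$ with probability $P_{ji}=(a_{ji}Y_i(S)/Y_j(S))^{1/\tau_j}$.

This is the network GEV model of Daly and Bierlaire (2006), who show that it is a random utility model. It includes the cross-nested and paired combinatorial logit models. We call $y_\ell=Y_{\mathsf{root}}(\{\ell\})$ the *stand-alone weight* of product $\ell$. Offered alone, the product sells with probability $y_\ell/(1+y_\ell)$, and its utility is Gumbel with location $\log y_\ell$. The *dissimilarity* $\tau(k,\ell)$ is the smallest scale of a node that reaches both $k$ and $\ell$. Every node reaches itself, so $\tau(\ell,\ell)=0$.

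**Tree models.** In a *tree model*, the graph is a tree, and all arcs that do not enter a product have weight one. For $j\ne\mathsf{root}$ with parent $p$, let $\eta_j=\tau_j/\tau_p$ and $V_j(S)=(a_{pj}Y_j(S))^{1/\tau_p}$. If $j$ is not a leaf, then

$$V_j(S)=\Big(\sum_{i\in\mathsf{Children}(j)}V_i(S)\Big)^{\eta_j}.$$

This is the $d$-level nested logit model of Li et al. (2015), with the no-purchase weight normalized to one and $v_\ell=y_\ell^{1/\tau_{\mathsf{Parent}(\ell)}}$. We allow leaves at different depths, since nodes with $\eta_j=1$ can be inserted freely. The utilities of $k$ and $\ell$ have correlation $1-\tau(k,\ell)^2$ (Galichon 2022). We use this fact only for interpretation.

The dissimilarity of a tree model is an *ultrametric*, meaning that $\tau(k,h)\le\max\{\tau(k,\ell),\tau(\ell,h)\}$. Conversely, every ultrametric with off-diagonal entries in $(0,1]$ comes from a tree. The nodes below the root are its balls of diameter less than one, and their scales are their diameters. We therefore speak of the tree model $(y,\tau)$.

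**Uncertainty sets.** Let $y$ be a positive vector, and let $\lambda$ be a symmetric matrix with entries in $[0,1]$ and zero diagonal. We define $\mathcal U(y,\lambda)$ as the set of all finite mixtures of network models, each of which satisfies

$$y'_\ell\ge y_\ell\quad\text{and}\quad\tau'(k,\ell)\ge\lambda(k,\ell)\qquad\text{for all }k,\ell\in N.$$

There is no other restriction on the graphs or on their number. Given a tree model $(y,\tau)$, we call an assortment $S$ *safe* if $R'(S)\ge R(S)$ for every model in $\mathcal U(y,\tau)$.

## 4. Properties of Choice Probabilities and Revenues

In this section, we develop three lemmas, whose proofs are in Appendix A. Fix a nonempty assortment $S$, and let $x_\ell=\theta_\ell(S)/\theta_0(S)$. For $s\ge0$, let $B^\lambda_\ell(s)=\{k\in N:\lambda(k,\ell)\le s\}$. When a tree model $(y,\tau)$ is given, we write $B_\ell(s)$ for $B^\tau_\ell(s)$.

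**Lemma 4.1 (Inversion Inequality).** *For every model in $\mathcal U(y,\lambda)$ and every $\ell\in S$,*

$$\int_0^1\log x'\big(B^\lambda_\ell(s)\big)\,ds\ \ge\ \log y_\ell. \tag{1}$$

*For the tree model $(y,\tau)$,*

$$\int_0^1\log x\big(B_\ell(s)\big)\,ds\ =\ \log y_\ell. \tag{2}$$

Equation (2) is the classical share inversion. Inequality (1) says that inverting the true shares with an overly correlated tree can only overestimate the mean utilities.

Next, consider a tree model. Let $N_j$ be the set of products that node $j$ reaches, and discard the nodes with $N_j\cap S=\varnothing$. For $j\neq\mathsf{root}$, let $R_j(S)$ be the expected revenue from a customer at $j$. Following Li et al. (2015), define the thresholds

$$u_{\mathsf{root}}=R(S),\qquad u_j=\eta_j\,u_{\mathsf{Parent}(j)}+(1-\eta_j)R_j(S).$$

Since $\eta_\ell=0$ at a leaf, $u_\ell=r_\ell$. For $\ell\in S$, let

$$m_\ell=\frac{x_\ell\,(r_\ell-u_{\mathsf{Parent}(\ell)})}{\tau_{\mathsf{Parent}(\ell)}}.$$

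**Lemma 4.2 (Revenue Identity).** *We have $\sum_{\ell\in S}m_\ell=R(S)$, and for every $\ell\in S$,*

$$r_\ell-R(S)=\int_0^1\frac{m(B_\ell(s))}{x(B_\ell(s))}\,ds. \tag{3}$$

*Moreover, every probability vector $\theta'$ on $S\cup\{0\}$ satisfies*

$$\sum_{\ell\in S}r_\ell\theta'_\ell-R(S)=\sum_{\ell\in S}m_\ell\left(\int_0^1\frac{\theta'(B_\ell(s))}{x(B_\ell(s))}\,ds-\theta'_0\right). \tag{4}$$

Identity (4) assumes nothing about where $\theta'$ comes from, which lets us compare models with unrelated graphs. The last lemma gives the signs of its coefficients at an optimal assortment.

**Lemma 4.3 (Signs at an Optimum).** *If $R(S)\ge R(T)$ for all $T\subseteq S$, then $m_\ell\ge0$ for all $\ell\in S$.*

## 5. Comparing Revenues across Trees

The following theorem is our main result.

**Theorem 5.1 (Safe Assortments).** *Consider a tree model $(y,\tau)$, revenues $r\in\mathbb R^n$ and a nonempty assortment $S$. The following are equivalent.*

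*(a) $S$ is safe.*

*(b) $\partial R(S)/\partial y_\ell\ge0$ for all $\ell\in S$.*

*(c) $r_\ell\ge u_{\mathsf{Parent}(\ell)}$ for all $\ell\in S$.*

*These conditions hold whenever no subset of $S$ earns more than $S$ under $(y,\tau)$. In particular, every optimal assortment is safe.*

*Proof:* Increasing $y_\ell$ keeps the model in $\mathcal U(y,\tau)$, so (a) implies (b).

To compute the derivative in (b), multiply $y_k$ by $e^h$ for some $k\in S$, and mark the resulting model with the superscript $h$. By (4),

$$R^h(S)-R(S)=\theta^h_0\sum_{\ell\in S}m_\ell\left(\int_0^1\frac{x^h(B_\ell(s))}{x(B_\ell(s))}\,ds-1\right).$$

Each bracket vanishes at $h=0$. Its derivative there equals that of $\int_0^1\log x^h(B_\ell(s))\,ds$, which is $\mathbf 1(\ell=k)$ by (2). Thus $y_k\,\partial R(S)/\partial y_k=\theta_0m_k$. Both (b) and (c) therefore say that $m\ge0$.

Now suppose that $m\ge0$, and take any model in $\mathcal U(y,\tau)$. Jensen's inequality, followed by (1) and (2), gives

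$$\int_0^1\frac{x'(B_\ell(s))}{x(B_\ell(s))}\,ds\ \ge\ \exp\left(\int_0^1\log x'(B_\ell(s))\,ds-\int_0^1\log x(B_\ell(s))\,ds\right)\ \ge\ 1.$$

Multiplying by $\theta'_0$ shows that every bracket in (4) is nonnegative, so $R'(S)\ge R(S)$. The last assertion follows from Lemma 4.3. □

Condition (b) involves only small changes in the mean utilities, with the tree held fixed. An assortment that passes this local test withstands arbitrarily large increases in the means, together with every admissible change of structure.

**Corollary 5.2 (Order of Trees).** *Consider tree models $(y,\tau)$ and $(y,\tau')$. Then $Z'\ge Z$ for every $r\in\mathbb R^n_+$ if and only if $\tau'(k,\ell)\ge\tau(k,\ell)$ for all $k,\ell$.*

*Proof:* If $\tau'\ge\tau$ and $S$ is optimal under $(y,\tau)$, then $Z'\ge R'(S)\ge Z$. Conversely, give distinct products $k,\ell$ revenue one and all others revenue zero. In a random utility model, it is then optimal to offer $\{k,\ell\}$. Hence

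$$Z=\frac{G}{1+G},\qquad G=\big(y_k^{1/t}+y_\ell^{1/t}\big)^t,\qquad t=\tau(k,\ell). \tag{5}$$

The result follows because $G$ is strictly increasing in $t$. □

The next two examples show that the comparison needs both a suitable assortment and a suitable class of models.

**Example 5.3 (An Unsafe Assortment).** Let $y=(12,5)$ and $r=(2,1)$, and offer both products. With $\tau(1,2)=1/2$, the revenue is $313/182\approx1.72$. With independent utilities, it falls to $29/18\approx1.61$.

**Example 5.4 (General Random Utilities).** Let the no-purchase utility be zero, and let $r=(3,1)$. Let the two product utilities be uniform on $\{-1,3,5\}$ and on $\{1,2,4\}$. If they are independent, the optimal revenue is $19/9$. If they are comonotone, it is $21/9$. Here correlation increases the optimal revenue.

## 6. Robust Assortment, Price and Capacity Control Problems

Throughout this section, $\tau$ is the dissimilarity of a tree model, and unprimed quantities refer to that model.

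**Corollary 6.1 (Robust Assortments).** *Let $\mathcal F$ be a nonempty family of assortments that is closed under taking subsets. Then*

$$\max_{S\in\mathcal F}\ \inf_{\mathcal U(y,\tau)}R'(S)\ =\ \min_{\mathcal U(y,\tau)}\ \max_{S\in\mathcal F}R'(S)\ =\ \max_{S\in\mathcal F}R(S),$$

*and every solution of the last problem solves the first.*

*Proof:* The first quantity is at most the infimum in the second. That infimum is at most the third quantity, because $(y,\tau)$ belongs to $\mathcal U(y,\tau)$. A solution of the third problem is empty or satisfies the last condition of Theorem 5.1. In either case it is safe, so all three quantities are equal. □

Without constraints, the algorithm of Li et al. (2015) therefore solves the robust problem in $O(dn\log n)$ operations, given the tree. Under cardinality, knapsack or matroid constraints, approximation guarantees for the tree model also carry over. It suffices to replace an approximate solution by its best subset, which is feasible and safe.

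**Example 6.2 (A Completely Unknown Tree).** Suppose that the firm knows only $y$ and a common lower bound $\eta>0$ on all dissimilarities. This bound is the dissimilarity of a tree with a single nest. That tree has an optimal assortment consisting of the products whose revenues are at least some threshold (Davis et al. 2014). So a revenue-ordered assortment is max-min optimal, and it can be found in $O(n\log n)$ operations.

For pricing, all products are offered and $r=p$. Let the stand-alone weight $y_\ell(p_\ell)$ be positive, with a negative derivative. This covers the pricing model of Li et al. (2015) with arbitrary price sensitivities. Let $R(p)$ be the revenue under the tree model $(y(p),\tau)$.

**Corollary 6.3 (Robust Prices).** *If $\partial R(p)/\partial p_\ell\le0$ for all $\ell$, then $p$ earns at least $R(p)$ under every model in $\mathcal U(y(p),\tau)$. In particular, this holds at every stationary point. Every maximizer of $R$ over $\mathbb R^n_+$ also maximizes the worst-case revenue.*

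*Proof:* We have $\partial R/\partial p_\ell=\theta_\ell+(dy_\ell/dp_\ell)\,\partial R/\partial y_\ell$, so the hypothesis gives condition (b) of Theorem 5.1. A maximizer over $\mathbb R^n_+$ satisfies the hypothesis, and the worst-case revenue of any price vector $q$ is at most $R(q)$. □

The pricing iteration of Li et al. (2015) is only guaranteed to reach a stationary point. By Corollary 6.3, the revenue it predicts is nevertheless guaranteed over the uncertainty set.

For capacity control, one customer arrives in each period, and a sale of product $\ell$ consumes a resource vector $A_\ell$. With $t$ periods and capacities $c$ remaining, the value function under $(y,\tau)$ satisfies $J_0=0$ and

$$J_t(c)=J_{t-1}(c)+\max_{S\subseteq\{\ell:A_\ell\le c\}}\ \sum_{\ell\in S}\theta_\ell(S)\big(r_\ell+J_{t-1}(c-A_\ell)-J_{t-1}(c)\big). \tag{6}$$

**Corollary 6.4 (Robust Capacity Control).** *Suppose that an adversary picks a model in $\mathcal U(y,\tau)$ in each period, after seeing the history and the offered assortment. A policy that offers maximizers in (6) earns at least $J_t(c)$ in expectation, and no policy guarantees more.*

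*Proof:* We use induction on $t$. If the policy offers $S$, its expected revenue is at least

$$J_{t-1}(c)+\sum_{\ell\in S}\theta'_\ell(S)\big(r_\ell+J_{t-1}(c-A_\ell)-J_{t-1}(c)\big).$$

By Theorem 5.1, $S$ is safe for the revenues in parentheses, so this quantity is at least $J_t(c)$. The adversary holds any policy to $J_t(c)$ by always picking $(y,\tau)$. □

## 7. Errors in Both Directions

We now allow the firm to underestimate correlations and overestimate weights. Throughout this section, $n\ge2$, $r\in\mathbb R^n_+$ and $0<\epsilon\le1/2$, and there are no constraints on the assortment. Let

$$\kappa=\min_{\ell\in N}\frac{y_\ell}{1+y_\ell},\qquad \gamma=\Big(\frac{\epsilon\kappa}{n}\Big)^{\epsilon}\ \ge\ 1-\epsilon\log\frac{n}{\epsilon\kappa}.$$

**Theorem 7.1 (Approximate Safety).** *Let $S$ be optimal under the tree model $(y,\tau)$, and let $\alpha\in(0,1]$. Then $R'(S)\ge\alpha\gamma Z$ for every model in $\mathcal U(\alpha y,(\tau-\epsilon)^+)$.*

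The proof is in Appendix B. Errors at different levels do not compound, and the depth does not appear in the bound.

**Corollary 7.2 (Cost of a Wrong Tree).** *Let the true model be the tree model $(y,\tau')$.*

*(a) If $S$ is optimal under a tree model $(y,\tau)$ with $|\tau-\tau'|\le\epsilon$ entrywise, then $R'(S)\ge\gamma^2Z'$. If also $\tau\le\tau'$, then $R'(S)\ge Z\ge\gamma Z'$.*

*(b) For each integer $d\ge2$, there is a tree model with at most $d+1$ levels whose optimal assortments earn at least $(\kappa/(dn))^{1/d}Z'$ under the true model, for every $r\in\mathbb R^n_+$.*

*Proof:* Theorem 7.1 gives $R'(S)\ge\gamma Z$. With the roles of the models exchanged, it gives $Z\ge\gamma Z'$. If $\tau\le\tau'$, then Theorem 5.1 gives $R'(S)\ge Z$. This proves (a).

For (b), let $t_0$ be the smallest off-diagonal entry of $\tau'$, and put $\tau=\max\{t_0,\lfloor d\tau'\rfloor/d\}$ off the diagonal. A nondecreasing transformation preserves the ultrametric inequality. Also, $\tau$ has at most $d$ distinct off-diagonal values below one, so its tree has at most $d+1$ levels. Since $\tau\le\tau'\le\tau+1/d$, part (a) applies. □

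**Example 7.3 (A Logarithmic Factor Is Needed).** Let the firm use the multinomial logit model with all $y_\ell=1/n$. Let $r_1=1$, and let all other revenues be $1/(n+1)$. Both $\{1\}$ and $N$ are optimal, with $Z=1/(n+1)$. Suppose that the true model has a single nest of scale $1-\epsilon$. Then $\{1\}$ still earns $Z$, while $N$ earns $2Z/(1+n^\epsilon)$. For $1/n\le\epsilon\le1/\log n$, the relative loss is of order $\epsilon\log n$, which matches our bounds up to a constant factor.

## 8. Pairwise Bounds That Do Not Come from a Tree

Let $\lambda$ be any symmetric matrix with zero diagonal and off-diagonal entries in $(0,1]$. We call a model in $\mathcal U(y,\lambda)$ a *common worst case* if it has the smallest optimal revenue in $\mathcal U(y,\lambda)$ for every $r\in\mathbb R^n_+$. The proofs of the next two theorems are in Appendix C.

**Theorem 8.1 (Existence of a Common Worst Case).** *The set $\mathcal U(y,\lambda)$ has a common worst case if and only if $\lambda$ is an ultrametric. In that case, the tree model $(y,\lambda)$ is one.*

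Neither the uncertainty set nor the definition of a common worst case mentions trees. The theorem thus gives a reason to use the $d$-level nested logit model even when customers do not follow a tree.

**Theorem 8.2 (Hardness for General Bounds).** *Fix $\delta>0$, and let $W(S)=\inf_{\mathcal U(y,\lambda)}R'(S)$. Unless P = NP, no polynomial-time algorithm, given rational $y$, $\lambda$ and $r\ge0$, always finds an assortment $S$ with $W(S)\ge n^{-1/2+\delta}\max_TW(T)$. This remains true if the infimum is restricted to two-level nested logit models with $y'=y$.*

## 9. Conclusion

Given lower bounds on the stand-alone weights and tree-structured lower bounds on the dissimilarities, the firm can plan with a single tree and be sure of the predicted revenue. Our comparisons fix or bound the marginal utilities. They do not apply as stated if one instead fixes the parameters $v_\ell$, or the market shares under the full assortment. It remains open whether the exponent $1/2$ in Theorem 8.2 is tight, and what can be guaranteed when the no-purchase utility is correlated with the product utilities.

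# Appendix

## A. Proofs for Section 4

In a tree model, let $\mathsf{Path}(\ell)$ be the set of nodes on the path from the root to $\ell$, excluding the root. Let $\Delta_j=\tau_{\mathsf{Parent}(j)}-\tau_j$. For $j\in\mathsf{Path}(\ell)$ and $\tau_j\le s<\tau_{\mathsf{Parent}(j)}$, we have $B_\ell(s)=N_j$. So every set function $F$ satisfies

$$\int_0^1F(B_\ell(s))\,ds=\sum_{j\in\mathsf{Path}(\ell)}\Delta_jF(N_j). \tag{7}$$

**Proof of Lemma 4.1:** We first prove (2). Let $\mathsf{root}=j_0,j_1,\dots,j_h=\ell$ be the path to $\ell$. We have $x(N_{j_0})=Y_{\mathsf{root}}(S)$ and $x(N_{j_{i+1}})/x(N_{j_i})=P_{j_ij_{i+1}}$. The definition of the transition probabilities gives the telescoping sum

$$\log y_\ell=\log x(N_{j_0})+\sum_{i=0}^{h-1}\tau_{j_i}\log\frac{x(N_{j_{i+1}})}{x(N_{j_i})}=\sum_{i=1}^h\Delta_{j_i}\log x(N_{j_i}).$$

Now (2) follows from (7).

For (1), define the geometric mean $\Gamma_b(g)=\exp\big(b^{-1}\int_0^b\log g(s)\,ds\big)$ of a positive step function $g$. It is increasing and homogeneous of degree one. If $g=\sum_ig_i$, then Jensen's inequality gives $\Gamma_b(g_i)/\Gamma_b(g)\le b^{-1}\int_0^bg_i/g$. Summing over $i$,

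$$\Gamma_b\Big(\sum_ig_i\Big)\ge\sum_i\Gamma_b(g_i), \tag{8}$$

with equality only if the $g_i$ are proportional on $[0,b)$.

Consider a single network model in $\mathcal U(y,\lambda)$, and omit its primes. For a node $j$ that reaches $\ell$, let $g_j(s)>0$ be the probability that a customer at $j$ buys a product in $B^\lambda_\ell(s)$. Every product $k$ that $j$ reaches has $\lambda(k,\ell)\le\tau_j$, so $g_j(s)=1$ for $s\ge\tau_j$. We claim that

$$\Gamma_1(g_j)\ge Y_j(\{\ell\})/Y_j(S). \tag{9}$$

We use induction upward from $\ell$, where both sides equal one. For $j\ne\ell$, put $b=\tau_j$, and let $i$ range over the children of $j$ that reach $\ell$. The functions $g_j$ and $g_i$ equal one on $[b,1]$, so $\Gamma_b=\Gamma_1^{1/b}$ for each of them. Hence

$$\Gamma_b(g_j)\ \ge\ \Gamma_b\Big(\sum_iP_{ji}g_i\Big)\ \ge\ \sum_iP_{ji}\Gamma_b(g_i)\ \ge\ \sum_i\left(\frac{a_{ji}Y_i(\{\ell\})}{Y_j(S)}\right)^{1/b}=\left(\frac{Y_j(\{\ell\})}{Y_j(S)}\right)^{1/b}. \tag{10}$$

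The first inequality drops the other children, the second is (8), and the third is the induction hypothesis. This proves (9). At the root, $x(B^\lambda_\ell(s))=Y_{\mathsf{root}}(S)\,g_{\mathsf{root}}(s)$ and $Y_{\mathsf{root}}(\{\ell\})\ge y_\ell$, which gives (1).

Finally, (1) can be written as $\Gamma_1\big(\theta'(B^\lambda_\ell(\cdot))\big)\ge y_\ell\,\theta'_0$. By (8), this inequality is preserved under mixtures. □

**Proof of Lemma 4.2:** Write $R_j=R_j(S)$. For $j\ne\mathsf{root}$, let

$$M_j=\frac{x(N_j)\,(R_j-u_{\mathsf{Parent}(j)})}{\tau_{\mathsf{Parent}(j)}}.$$

If $j$ is not a leaf, then $R_j-u_j=\eta_j(R_j-u_{\mathsf{Parent}(j)})$ gives

$$\sum_{i\in\mathsf{Children}(j)}M_i=\frac{x(N_j)(R_j-u_j)}{\tau_j}=M_j.$$

Thus $M_j=m(N_j)$. Summing over the children of the root yields $m(S)=\sum_\ell x_\ell(r_\ell-R(S))$. This equals $R(S)$, because $(1+x(S))R(S)=\sum_\ell r_\ell x_\ell$.

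Next, every $j\ne\mathsf{root}$ satisfies

$$u_j-u_{\mathsf{Parent}(j)}=(1-\eta_j)(R_j-u_{\mathsf{Parent}(j)})=\Delta_j\frac{m(N_j)}{x(N_j)}.$$

Summing along $\mathsf{Path}(\ell)$ and using (7) proves (3). Exchanging the order of summation twice,

$$\sum_{\ell\in S}\theta'_\ell\,(r_\ell-R(S))=\sum_{j\neq\mathsf{root}}\Delta_j\frac{m(N_j)\,\theta'(N_j)}{x(N_j)}=\sum_{\ell\in S}m_\ell\int_0^1\frac{\theta'(B_\ell(s))}{x(B_\ell(s))}\,ds.$$

Subtracting $\theta'_0R(S)=\theta'_0\,m(S)$ from both sides proves (4). □

**Proof of Lemma 4.3:** For $T\subseteq S$ and $j\ne\mathsf{root}$, let $F_j(T)=V_j(T)(R_j(T)-u_{\mathsf{Parent}(j)})$, where the thresholds are those of $S$. We set $F_j(T)=0$ if $T\cap N_j=\varnothing$. We show by induction from the root downward that $S$ maximizes $F_j$ over the subsets of $S$. Siblings involve disjoint sets of products, so it suffices to show that $S$ maximizes the sum of $F_i$ over each set of siblings.

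The inequality $R(T)\le R(S)$ is equivalent to $\sum_{i\in\mathsf{Children}(\mathsf{root})}F_i(T)\le R(S)$, with equality at $T=S$. This settles the children of the root.

Suppose that $S$ maximizes $F_j$ for a non-leaf node $j$. Comparing with the empty set gives $D=R_j(S)-u_{\mathsf{Parent}(j)}\ge0$. Let $Q(T)=\sum_{i\in\mathsf{Children}(j)}V_i(T)$ and $w=Q(T)/Q(S)$. If $w>0$, then $F_j(T)\le F_j(S)$ gives $R_j(T)-u_{\mathsf{Parent}(j)}\le Dw^{-\eta_j}$. Since $u_j=u_{\mathsf{Parent}(j)}+(1-\eta_j)D$,

$$\sum_{i\in\mathsf{Children}(j)}F_i(T)=Q(T)\big(R_j(T)-u_j\big)\le Q(S)D\big(w^{1-\eta_j}-(1-\eta_j)w\big)\le Q(S)D\,\eta_j.$$

The last step uses the concavity of $w^{1-\eta_j}$. The final bound also holds when $w=0$, and it is attained at $T=S$. This completes the induction. At a leaf, $F_\ell(S)\ge F_\ell(\varnothing)=0$, so $m_\ell\ge0$. □

## B. Proof for Section 7

**Proof of Theorem 7.1:** We may assume that $Z>0$. By Lemmas 4.2 and 4.3, $\pi_\ell=m_\ell/Z$ defines a probability vector on $S$. Let

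$$X=x'(S),\qquad H=\sum_{\ell\in S}\pi_\ell\int_0^1\frac{x'(B_\ell(s))}{x(B_\ell(s))}\,ds.$$

Since $\theta'_0=1/(1+X)$, identity (4) gives

$$\frac{R'(S)}{Z}=\frac{X+H}{1+X}. \tag{11}$$

For $\lambda=(\tau-\epsilon)^+$, we have $B^\lambda_\ell(s)=B_\ell(s+\epsilon)$, which is $N$ when $s\ge1-\epsilon$. So (1) becomes

$$\epsilon\log X+\int_\epsilon^1\log x'(B_\ell(s))\,ds\ge\log(\alpha y_\ell).$$

Together with Jensen's inequality and (2), this yields

$$\epsilon X+\int_\epsilon^1\frac{x'(B_\ell(s))}{x(B_\ell(s))}\,ds\ \ge\ \alpha y_\ell\exp\Big(-\int_\epsilon^1\log x(B_\ell(s))\,ds\Big)=\alpha\exp\Big(\int_0^\epsilon\log x(B_\ell(s))\,ds\Big). \tag{12}$$

Suppose that $\pi_\ell>0$. Offering $\ell$ alone shows that $Z\ge\kappa r_\ell$. Since $m(B_\ell(s))\ge m_\ell$, equation (3) gives

$$\int_0^\epsilon\frac{ds}{x(B_\ell(s))}\le\frac{r_\ell}{m_\ell}\le\frac1{\kappa\pi_\ell}.$$

By Jensen's inequality on $[0,\epsilon]$, the right side of (12) is therefore at least $\alpha(\epsilon\kappa\pi_\ell)^\epsilon$. Averaging (12) with the weights $\pi_\ell$, and using $\sum_\ell\pi_\ell^{1+\epsilon}\ge n^{-\epsilon}$, we obtain $\epsilon X+H\ge\alpha\gamma$.

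Finally, $\epsilon\kappa/n\le1/4$, so $\gamma\le4^{-\epsilon}\le1-\epsilon$, where the second inequality follows from convexity on $[0,1/2]$. Hence $X+H\ge\alpha\gamma+(1-\epsilon)X\ge\alpha\gamma(1+X)$, and (11) completes the proof. □

## C. Proofs for Section 8

**Proof of Theorem 8.1:** If $\lambda$ is an ultrametric, then Corollary 6.1 shows that $(y,\lambda)$ is a common worst case. Conversely, suppose that a common worst case exists. Use primes for its choice probabilities, and fix one network that has positive weight in the mixture.

*Claim: For distinct products $k,\ell$, every path from the root to $\ell$ in this network contains a node that reaches $k$ and has scale at most $\lambda(k,\ell)$.*

Let $t=\lambda(k,\ell)$. If $t=1$, the root is such a node, so assume that $t<1$. Give $k$ and $\ell$ revenue one and all other products revenue zero, and let $S=\{k,\ell\}$. The tree model with weights $y$ whose only nest is $S$, with scale $t$, belongs to $\mathcal U(y,\lambda)$. Its optimal revenue is $G/(1+G)$, with $G$ as in (5). Thus the common worst case has $x'(S)\le G$.

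On the other hand, (1) gives $(x'_i)^t\,x'(S)^{1-t}\ge y_i$ for $i\in S$. Raising these two inequalities to the power $1/t$ and adding them gives $x'(S)\ge G$. So (1) is an equality for $\ell$. By the proof of Lemma 4.1, it is an equality in our fixed network as well. Proceeding downward from the root, every inequality in (10) is then an equality at every non-sink node that reaches $\ell$.

Let $j$ reach both $k$ and $\ell$, with $\tau_j>t$, and let $i$ be a child of $j$ that reaches $\ell$. Equality in the first two steps of (10) makes $g_i$ proportional to $g_j$ on $[0,\tau_j)$. Both functions equal one on $[t,\tau_j)$, so they coincide. Since $j$ reaches $k$, we have $g_j<1$ on $[0,t)$. Hence $g_i<1$ there, and $i$ reaches $k$. A path to $\ell$ thus continues to reach $k$ until it meets a node of scale at most $t$. It must meet one before arriving at $\ell$, because $\ell$ does not reach $k$. This proves the claim.

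Now take distinct products $k,\ell,h$ and one path from the root to $\ell$. The claim gives one node on this path for $k$ and one for $h$. The earlier of the two reaches both $k$ and $h$, so its scale is at least $\lambda(k,h)$. Its scale is also at most $\max\{\lambda(k,\ell),\lambda(\ell,h)\}$. Therefore $\lambda$ is an ultrametric. □

**Proof of Theorem 8.2:** Zuckerman (2007) shows that, for each $\delta>0$, it is NP-hard to approximate the largest independent set in a graph with $q$ vertices within $q^{1-\delta}$. Take a graph on $\{1,\dots,q\}$ with $q\ge2$, and let $I^*$ be a largest independent set. Put

$$n=q^2,\qquad b=\lceil\log_2q\rceil,\qquad t=\frac b{b+1},\qquad L=n^b.$$

For each vertex $i$, create a set $C_i$ of $q$ products, each with stand-alone weight $L^{-i}$ and revenue $L^i$. For distinct products, let $\lambda=t$ if their vertices are equal or adjacent, and let $\lambda=1$ otherwise. The instance has polynomial size.

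*Claim 1: $\max_TW(T)\ge z$, where $z=q|I^*|/4$.*

Offer $T=\bigcup_{i\in I^*}C_i$, and take any model in $\mathcal U(y,\lambda)$. Since $I^*$ is independent, (1) gives $(x'_\ell)^t\,x'(C_i)^{1-t}\ge L^{-i}$ for $i\in I^*$ and $\ell\in C_i$. Raising to the power $1/t$ and summing over $C_i$ gives $x'(C_i)\ge q^tL^{-i}\ge qL^{-i}/2$. Also, $L^i-z\ge L^i/2$. Hence $\sum_{i\in I^*}(L^i-z)\,x'(C_i)\ge z$, which is equivalent to $R'(T)\ge z$.

*Claim 2: From any assortment $S$, we can compute in polynomial time an independent set $I$ with $W(S)\le q|I|+q+1$.*

Initially, call every product of $S$ *free*. Visit the vertices in increasing order. At vertex $i$, if some neighbor $h<i$ has a free product, assign one such product to $i$. That product is no longer free, and we call $i$ *blocked*. At the end, let $I$ be the set of unblocked vertices that still have a free product. If $h<i$ were adjacent vertices of $I$, then $i$ would have been blocked. So $I$ is independent.

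For each blocked vertex $i$, form a nest of scale $t$ from the product assigned to $i$ and the products of $C_i$ that are free at the end. Attach all other products to the root. The nests are disjoint, and with weights $y$ they define a two-level model in $\mathcal U(y,\lambda)$. In this model,

$$R'(S)\le\sum_{\ell\in S}r_\ell x'_\ell=\sum_{\ell\in S}\frac{x'_\ell}{y_\ell}.$$

A product attached to the root contributes one to this sum. A product in nest $j$ contributes $(y_\ell/Y_j(S))^{1/b}\le1$. A free product of a blocked vertex shares its nest with a product at least $L$ times heavier, so it contributes at most $L^{-1/b}=1/n$. The remaining products of $S$ consist of at most $q$ assigned products and at most $q|I|$ free products. This proves the claim.

Suppose that $W(S)\ge n^{-1/2+\delta}\max_TW(T)$. Since $q|I|+q+1\le3q\max\{|I|,1\}$, the two claims give

$$\max\{|I|,1\}\ \ge\ \frac{|I^*|}{12\,q^{1-2\delta}}.$$

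For large $q$, either $I$ or a single vertex therefore approximates $I^*$ within $q^{1-\delta}$, which implies P = NP. Claim 2 uses only two-level models with $y'=y$, and Claim 1 remains true for any subclass of $\mathcal U(y,\lambda)$. So the same proof covers the restricted problem. □
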